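# VolSketch: Size-Optimal Matrix Sketch Framework for Arbitrary Query Families in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

A matrix sketch is often asked about only part of its input, such as the rows before a given time or the rows whose attributes lie in a box. Optimal sketch sizes have so far been found one query type at a time.

We determine the optimal size for every finite query family, up to an absolute constant, when the row dimension $d$ is large enough. Each family has a *capacity* $K(\varepsilon)$, defined by determinants and lying between $\Omega(1/\varepsilon)$ and $O(1/\varepsilon^2)$. Answering all its queries with covariance error $\varepsilon$ takes $\Theta(dK(\varepsilon))$ bits once $d\ge K(\varepsilon)L^3$. Here $L$ is logarithmic in $1/\varepsilon$ and in the numbers of keys and queries.

In this regime, boxes on $p$ attributes cost $\Theta(d\varepsilon^{-1}\log^{p-1}(1/\varepsilon))$ bits. Halfspaces and balls cost $\Theta(d\varepsilon^{-2p/(p+1)})$ bits. Both bounds are for fixed $p\ge2$ and worst-case key sets. For somewhat larger $d$ and streams of large total norm, we also determine the size of persistent sketches and the deterministic communication cost of distributed tracking.

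These results do not restrict the encoder's working memory. A deterministic one-pass, mergeable version loses logarithmic factors and an additive term independent of $d$.

## 1 Introduction

The vectors in a data stream usually come with keys, such as a timestamp, a location or a price. An analyst selects rows by their keys and asks for the covariance or principal components of the selection. The selection is unknown when the data are summarized, so one small sketch has to serve a whole family of queries.

**Table 1.** Sketch sizes. The first four rows assume $d\ge K(\varepsilon)L^3$. The last two assume the conditions of Theorem 3, with $m$ sites and $\|A\|_F^2\le W$. The capacity $K^\uparrow$ is that of the family with a time cutoff added. The key dimension $p$ is fixed.

| Queries | Baseline (words) | This paper (bits) |
|---|---|---|
| Any finite family | $O(dL/\varepsilon^2)$, sampling | $\Theta(dK(\varepsilon))$ |
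| Positive semidefinite kernel weights | sampling | $\Theta(d/\varepsilon)$ |
| Boxes in $[U]^p$, $U\ge1/\varepsilon$ | $\frac d\varepsilon\log^{O(p)}U$, dyadic decomposition | $\Theta(\frac d\varepsilon\log^{p-1}\frac1\varepsilon)$ |
| Halfspaces or balls in $\mathbb R^p$, $p\ge2$, worst key set | sampling | $\Theta(d\varepsilon^{-2p/(p+1)})$ |
| Persistent, any finite family | $O(\frac d\varepsilon\log W)$ without keys [1, 4] | $\Theta(dK^\uparrow(\varepsilon)\log W)$ |
| Deterministic distributed tracking, any finite family | $O(\frac{md}\varepsilon\log W)$ without keys [5] | $\Theta(mdK^\uparrow(\varepsilon)\log W)$ |

Frequent Directions [2] handles the query that selects all rows. Later work handles time prefixes [4], sliding windows [3] and distributed streams [5]. AeroSketch, by Yin et al. [1], accelerates these later algorithms through a mechanism they share: when the unexplained part of the data has a large singular value, save a snapshot. It also shows that the snapshot need not be an exact singular vector.

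In all of these problems, rows are selected by time alone. This suggests a broader question: *what property of a query family determines the size of its matrix sketch, and are threshold snapshots always enough to attain that size?*

The existing analysis charges each snapshot to the trace it removes from a single residual matrix. Overlapping ranges have no single residual, and one direction may help many ranges at once. We replace trace with volume. Every snapshot increases a volume, and that volume is bounded by a determinant of the query family. The same determinant counts the inputs that any sketch must distinguish.

Our contributions are as follows.

- **A complete characterization in high dimension.** Theorem 1 gives matching upper and lower bounds in bits. Its constants do not depend on the family.
- **Tight geometric bounds.** Theorem 2 evaluates the capacity of boxes, halfspaces and balls in every fixed dimension, with no logarithmic gap.
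- **Persistent, distributed and streaming versions.** Theorem 3 gives tight bounds for persistence and deterministic tracking. Theorem 4 builds the sketch with limited memory from rows in any order.

## 2 Preliminaries and Related Work

### 2.1 Problem Definition: Matrix Sketching with Keys

Let $\mathcal X$ be a finite set of keys. Let $\mathcal F$ be a finite family of functions $f:\mathcal X\to[-1,1]$ with $\max_{f,t}|f(t)|=1$. A range is represented by its indicator function.

The input matrix $A$ has rows $a_i^\top$, where $a_i\in\mathbb R^d$ has key $t_i$. The answer to query $f$ is
$$M_f=\sum_i f(t_i)\,a_ia_i^\top .$$
Logarithms are in base 2, and $\|\cdot\|$ is the Euclidean or spectral norm. All theorems assume $0<\varepsilon\le1/25$. We write $L=\log(|\mathcal X||\mathcal F|/\varepsilon)$.

**Problem 1 (Matrix Sketch for a Query Family).** Encode a keyed matrix with $\|A\|_F\le1$ so that, for every $f\in\mathcal F$, a decoder can output a symmetric $\hat M_f$ with $\|\hat M_f-M_f\|\le\varepsilon$.

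Storing a scale factor gives error $O(\varepsilon)\|A\|_F^2$ for general $A$. For $f\ge0$, keeping the eigenvalues of $\hat M_f$ above $2\varepsilon$ gives the usual form $B^\top B$, with at most $1/\varepsilon$ rows and error $3\varepsilon$.

*Remark.* For $\mathcal F=\{1\}$ and $d\ge1/\varepsilon$, the answer is $\Theta(d/\varepsilon)$ bits [2, 7]. The case $d=1$ is approximate range counting, where Wei and Yi [8] proved a tight bound for planar boxes. Bulánek et al. [9] give turnstile algorithms for general scalar queries through matrix factorizations. We know of no earlier characterization for matrix-valued answers.

In the next two problems, rows arrive over time and satisfy $\|a_i\|^2\ge1$ and $\|A\|_F^2\le W$. Let $A_\tau$ consist of the first $\tau$ rows, and let $M_f(\tau)$ be the answer for $A_\tau$.

**Problem 2 (Persistent Sketch).** Store a sketch from which every $M_f(\tau)$ can be recovered with error $\varepsilon\|A_\tau\|_F^2$.

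**Problem 3 (Distributed Tracking).** Each row arrives at one of $m$ sites. At every time $\tau$, a coordinator must know every $M_f(\tau)$ with error $\varepsilon\|A_\tau\|_F^2$. Only the site that has just received a row may start an exchange, which the coordinator then directs. Messages are self-delimiting, and the cost is their total length.

*Remark.* For $\mathcal F=\{1\}$ these are the problems of [4] and [5]. Huang et al. [6] proved an $\Omega(md/\varepsilon)$ deterministic lower bound for computing one distributed sketch.

### 2.2 Determinant Bounds and Capacity

Put $\Delta_0=1$ and
$$\Delta_k=\max\Big|\det\big[f_j(t_i)\langle g_i,x_j\rangle\big]_{j,i=1}^k\Big| .$$
The maximum is over $f_j\in\mathcal F$ and $t_i\in\mathcal X$, with repetition allowed, and over Euclidean vectors $g_i,x_j$ of norm at most one. By projecting and rescaling, these may be taken to be unit vectors in $\mathbb R^k$. Note that $\Delta_1=1$.

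The **capacity** of $\mathcal F$ is
$$K(\varepsilon)=\max_{k\ge0}\ \log\frac{\Delta_k}{k!\,\varepsilon^k}.$$

Let $D_k\le\Delta_k$ be the same maximum without the inner products. These plain determinants give the discrepancy lower bound of Lovász, Spencer and Vesztergombi [10]. The version with inner products was introduced by Pedra and Salmhofer for many-fermion systems. We use their inequality.

**Fact 1 ([11]).** For real numbers $t_i,q_j$ and vectors $g_i,x_j$ of norm at most one,
$$\big|\det[\mathbf 1(t_i\le q_j)\langle g_i,x_j\rangle]\big|\le1.$$

The next three lemmas are proved in Appendix A.

**Lemma 1 (Scaling).**

(a) $K(\varepsilon/\rho)\ge\rho K(\varepsilon)$ for all $\varepsilon>0$ and integers $\rho\ge1$.

(b) $K(\varepsilon/\rho)\le41\rho^2K(\varepsilon)$ for $\varepsilon\le1/2$ and real $\rho\ge1$.

(c) $\lfloor1/(2\varepsilon)\rfloor\le K(\varepsilon)=O(\varepsilon^{-2})$ for $\varepsilon\le1/2$.

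By (b), it suffices to prove upper bounds with error $O(\varepsilon)$.

**Lemma 2 (Spectrum).** Put any probability measures on $\mathcal F$ and $\mathcal X$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the kernel $(f,t)\mapsto f(t)$ between the two $L_2$ spaces.

(a) $\sigma_1\cdots\sigma_k\le D_k/k!$. Hence at most $K(\eta)$ singular values are at least $2\eta$.

(b) $\sum_i\min(\sigma_i,\sigma_i^2/\varepsilon)=O(\varepsilon K(\varepsilon)\log(1/\varepsilon))$ for $\varepsilon\le1/2$.

### 2.3 Row Sampling

The following lemma is standard. Our proof uses the potential of Pinelis [12].

**Lemma 3.** Let $\varepsilon\le1$. Draw $n_0=\lceil16\varepsilon^{-2}\ln(40|\mathcal F|)\rceil$ keyed rows independently, with probabilities proportional to squared norms. Rescale each to squared norm $\|A\|_F^2/n_0$. With probability at least $0.95$, every $M_f$ changes by at most $\varepsilon\|A\|_F^2$. Such a sample can also be found deterministically, in time polynomial in $n_0$, $|\mathcal F|$ and the size of $A$.

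## 3 Our Framework: VolSketch

### 3.1 Framework Description

**High-level idea.** We grow one subspace $Z$ for all queries. Whenever some answer has a large component outside $Z$, we save a coarsely rounded copy of that component. When none remains, we project the rows onto $Z$. What is left to encode no longer depends on $d$.

**Data structures.** The sketch consists of a list of snapshots and a *core*. The snapshots span $Z$. They determine an orthonormal basis $Q$ by Gram–Schmidt, and the projector $P=QQ^\top$. The core is a sketch of the low-dimensional keyed matrix $AQ$.

**Update algorithm.** Initially $Z=\{0\}$.

> **Algorithm 1: Snapshot$(A,\varepsilon)$**
>
> 1. **while** some $f\in\mathcal F$ and unit vector $x$ satisfy $\|(I-P)M_fx\|>5\varepsilon$ **do**
> 2. $\quad v\gets(I-P)M_fx$
> 3. $\quad\hat v\gets$ the nearest point to $v$ in the grid $(2\varepsilon/\sqrt d)\,\mathbb Z^d$
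> 4. $\quad$append $\hat v$ to the list and set $Z\gets Z+\operatorname{span}(\hat v)$

Any violating pair may be used in line 1. As in [1], exact singular vectors are unnecessary.

**Query algorithm.** Given $f$, obtain from the core an estimate $\hat C_f$ of $Q^\top M_fQ$, and return $Q\hat C_fQ^\top$.

### 3.2 Analysis

**Theorem 1.** *Let $K=K(\varepsilon)$. For every finite family $\mathcal F$ and every $d\ge KL^3$, the optimal size for Problem 1 is $\Theta(dK)$ bits. More precisely, with absolute constants:*

1. *VolSketch uses $O(dK+K^2L^3)$ bits for every $d$.*
2. *If $d\ge K$, every sketch needs $\Omega(dK)$ bits. This includes randomized sketches that answer all queries correctly with probability at least $1/2$.*

Determinants have been used to analyze greedy subspace selection in approximation theory [13] and to prove lower bounds for private linear queries [14]. Here the two arguments meet, because of the following inequality. Recall that $\|z_1\wedge\cdots\wedge z_k\|$ is the volume of the parallelepiped spanned by $z_1,\dots,z_k$.

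**Lemma 4 (Volume).** If $\|A\|_F\le1$, then for all $f_j\in\mathcal F$ and unit vectors $x_j$,
$$\|M_{f_1}x_1\wedge\cdots\wedge M_{f_k}x_k\|\le\Delta_k/k!\le2^{K(\varepsilon)}\varepsilon^k .$$

*Proof.* Write $a_i=\sqrt{\mu_i}\,g_i$ with $\|g_i\|=1$, so that $\sum_i\mu_i\le1$. Then
$$M_{f_j}x_j=\sum_i\mu_if_j(t_i)\langle g_i,x_j\rangle\,g_i.$$
By multilinearity, the wedge product equals
$$\sum_{|J|=k}\Big(\prod_{i\in J}\mu_i\Big)\det\big[f_j(t_i)\langle g_i,x_j\rangle\big]_{j\le k,\ i\in J}\ \bigwedge_{i\in J}g_i .$$
Each determinant has modulus at most $\Delta_k$, and each wedge of unit vectors has norm at most one. Finally, $\sum_J\prod_{i\in J}\mu_i\le(\sum_i\mu_i)^k/k!$. ∎

**Lemma 5 (Snapshots).** If $\|A\|_F\le1$, Algorithm 1 takes at most $K(\varepsilon)$ snapshots. They can be written, as they are produced, in $O(dK(\varepsilon))$ bits in total. At termination, $\|M_f-PM_fP\|\le10\varepsilon$ for every $f$. The count and error bounds also hold without rounding.

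*Proof.* At step $j$, let $P_{j-1}$ be the current projector and put
$$z_j=M_{f_j}x_j,\qquad \delta_j=\|v_j\|>5\varepsilon,\qquad \hat z_j=P_{j-1}z_j+\hat v_j.$$
Then $\|\hat z_j-z_j\|\le\varepsilon$. The vectors $\hat z_1,\dots,\hat z_j$ span the subspace after step $j$. The distance from $\hat z_j$ to the previous subspace is at least $\delta_j-\varepsilon\ge4\delta_j/5$.

Expand the wedge of the vectors $\hat z_j=z_j+(\hat z_j-z_j)$ into $2^k$ terms. By Lemma 4, each term has norm at most $2^{K(\varepsilon)}\varepsilon^k$. Therefore $\prod_{j\le k}(4\delta_j/5)\le(2\varepsilon)^k2^{K(\varepsilon)}$, that is,
$$\sum_{j\le k}\log\frac{2\delta_j}{5\varepsilon}\le K(\varepsilon).\tag{1}$$
Every summand exceeds one, so $k\le K(\varepsilon)$.

By comparing volumes, a ball of radius $R\ge\varepsilon$ contains $(O(R/\varepsilon))^d$ grid points. Thus $\hat v_j$ has a self-delimiting code of $O(d\log(\delta_j/\varepsilon))$ bits. By (1), these lengths sum to $O(dK(\varepsilon))$.

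At termination, $\|(I-P)M_f\|\le5\varepsilon$. The error bound follows from $M_f-PM_fP=(I-P)M_f+PM_f(I-P)$. ∎

The core is encoded by the next lemma, proved in Appendix B.

**Lemma 6 (Core).** For rows of dimension $r=O(\varepsilon^{-2})$, Problem 1 can be solved with $O(rK(\varepsilon)L^3+\varepsilon^{-2}L^2)$ bits.

*Proof of Theorem 1.*

**(Upper bound.)** Apply Lemma 5, and then apply Lemma 6 to $AQ$. Here $r\le K$, and $\varepsilon^{-2}=O(K^2)$ by Lemma 1(c).

**(Lower bound.)** Let $k$ attain the maximum in $K(2e\varepsilon)$. Then $K(\varepsilon)\ge k\log(2e)\ge2k$, so $d-k\ge d/2$. Let $N_{ji}=f_j(t_i)\langle g_i,x_j\rangle$ attain $\Delta_k$, with unit vectors $g_i,x_j\in\mathbb R^k$.

Choose $y_1,\dots,y_k$ independently and uniformly from the unit ball of $\mathbb R^{d-k}$. Give key $t_i$ to the row
$$a_i=(g_i,y_i)/\sqrt{2k}.$$
Then $\|A\|_F\le1$. The last $d-k$ coordinates of $M_{f_j}(x_j,0)$ are $\frac1{2k}\sum_iN_{ji}y_i$.

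A fixed sketch value therefore confines each of the $k$ vectors $\sum_iN_{ji}y_i$ to a ball of radius $2k\varepsilon$. The linear map from $(y_i)$ to these vectors multiplies volume by $\Delta_k^{d-k}$. So the fraction of inputs on which one sketch value is correct is at most
$$\big((2k\varepsilon)^k/\Delta_k\big)^{d-k}\le2^{-(d-k)K(2e\varepsilon)},$$
where we used $k^k\le e^kk!$.

After any random coins are fixed suitably, the sketch values must cover half of the inputs. Hence $(d-k)K(2e\varepsilon)-2$ bits are necessary. This is $\Omega(dK)$ by Lemma 1. ∎

## 4 Applying VolSketch to Other Problems

### 4.1 Geometric Queries

Theorem 1 reduces a sketching problem to estimating determinants. Appendix C does this for the standard families.

**Theorem 2.** *The following hold, with constants depending only on $p$.*

1. *$K(\varepsilon)=\Theta(1/\varepsilon)$ for the prefixes of an ordered key set. The same holds for the weights $f_q(t)=\kappa(q,t)$, $q\in\mathcal X$, of any positive semidefinite kernel $\kappa$ with unit diagonal.*
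2. *$K(\varepsilon)=\Theta(\varepsilon^{-1}\log^{p-1}(1/\varepsilon))$ for axis-parallel boxes in $[U]^p$, provided $U\ge1/\varepsilon$.*
3. *For $p\ge2$, $K(\varepsilon)=O(\varepsilon^{-2p/(p+1)})$ for halfspaces or balls on any finite $\mathcal X\subset\mathbb R^p$. For each $\varepsilon$, some set of $O(\varepsilon^{-2})$ keys attains this order.*

For example, in the regime of Theorem 1, Gaussian-weighted covariances around all keys cost only a constant factor more than one global covariance. Each box attribute after the first costs exactly one factor of $\log(1/\varepsilon)$.

### 4.2 Persistent and Distributed Matrix Sketches

Let $\mathcal F^\uparrow$ consist of the functions
$$(t,\tau)\mapsto f(t)\,\mathbf 1(\tau\le\tau')\qquad(f\in\mathcal F,\ \tau'\in\mathbb N)$$
on $\mathcal X\times\mathbb N$, and let $K^\uparrow$ be its capacity. For each $k$, only finitely many $k\times k$ matrices of function values occur. Lemmas 1, 4 and 5 therefore apply to this family unchanged.

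Algorithm 1 never revises a snapshot and accepts violations in any order, so it can run as rows arrive. This gives the following result.

**Theorem 3.** *There is an absolute constant $C$ with the following property. Suppose that $d\ge CK(\varepsilon)L^3/\varepsilon$ and $W\ge(m/\varepsilon)^C$, and that local working memory is unrestricted.*

1. *The deterministic communication complexity of Problem 3 is $\Theta(mdK^\uparrow(\varepsilon)\log W)$ bits.*
2. *If $m=1$ and also $d\ge\log W$, the optimal deterministic size for Problem 2 is $\Theta(dK^\uparrow(\varepsilon)\log W)$ bits.*

For $\mathcal F=\{1\}$, Fact 1 gives $K^\uparrow=\Theta(1/\varepsilon)$. Under these conditions, the persistent and distributed bounds that [1] states in words hold in bits and are tight, including the logarithm. The proof is in Appendix D.

### 4.3 Building the Sketch with Limited Memory

Here a word holds a real number, a key or an index.

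**Theorem 4.** *Let at most $n\ge2$ keyed rows arrive in any order. Each algorithm below answers all queries with error $\varepsilon\|A\|_F^2$.*

1. *Put $h=\lceil\log n\rceil$, $\eta=\varepsilon/(11h)$ and $k=\lceil K(\eta)\rceil=O(K(\varepsilon)\log^2n)$. There is a deterministic one-pass sketch that supports arbitrary merges and uses $O(hk(d+\eta^{-2}L))$ words. Its amortized update time is $O(dk)+\operatorname{poly}(|\mathcal F|,1/\eta)$.*
2. *There is a randomized two-pass algorithm that succeeds with probability $0.9$ and uses $O(dK(\varepsilon))+\operatorname{poly}(L/\varepsilon)$ words.*

The proof is in Appendix E.

## 5 Conclusion and Future Work

In high dimension, one determinant quantity gives the size of a matrix sketch for every finite query family, and threshold snapshots attain it. Adding a time cutoff gives the cost of persistence and of deterministic distributed tracking.

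We do not know whether one pass can achieve the leading term $O(dK(\varepsilon))$ for every family. The exact size in low dimension also remains open. Finally, our algorithms inspect every query, and making that search fast for geometric families is a natural next step.

## A Proofs of Lemmas 1–3

**Proof of Lemma 1.**

(a) Placing $\rho$ copies of the vectors in orthogonal subspaces gives $\Delta_{\rho k}\ge\Delta_k^\rho$. Also $(\rho k)!\le(k!)^\rho\rho^{\rho k}$. Substitute both into the definition of $K(\varepsilon/\rho)$.

(b) Let $1\le k\le n$, and let $N$ attain $\Delta_n$. The $k$-th elementary symmetric polynomial in its squared singular values equals the sum of its squared $k\times k$ minors. This sum is at most $\binom nk^2\Delta_k^2$. Maclaurin's inequality gives
$$\Delta_n^{2k/n}\le\binom nk\Delta_k^2\le(en/k)^k\Delta_k^2.$$
Put $s_k=(\Delta_k/k!)^{1/k}$. Since $k/e\le(k!)^{1/k}\le k$,
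$$s_n\le e^{3/2}\sqrt{k/n}\;s_k,\qquad\text{and in particular}\qquad s_n\le e^{3/2}/\sqrt n.\tag{2}$$
Thus the maximum defining $K$ is attained. Let $n$ attain $K(\varepsilon/\rho)$, and put $q=e^3\rho^2$.

If $n\ge q$, take $k=\lfloor n/q\rfloor\ge n/(2q)$. Then $s_k\ge\rho s_n$ by (2), so
$$K(\varepsilon)\ge k\log(\rho s_n/\varepsilon)\ge K(\varepsilon/\rho)/(2q).$$
If $n<q$, use $K(\varepsilon)\ge\log(1/\varepsilon)\ge1$ to get
$$K(\varepsilon/\rho)\le n\log\sqrt{q/n}+n\log(1/\varepsilon)\le2qK(\varepsilon).$$
In both cases the claim follows from $2q\le41\rho^2$.

(c) We have $1\le K(1/2)=O(1)$ by (2). Apply (a), (b) and the monotonicity of $K$. ∎

**Proof of Lemma 2.** Let $E_k$ be the $k$-th elementary symmetric polynomial in the $\sigma_i^2$. Draw $k$ queries and $k$ keys independently. Expanding the kernel in singular functions and applying Cauchy–Binet gives
$$\mathbb E\,\det[f_j(t_i)]^2=(k!)^2E_k.\tag{3}$$
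This identity holds for any square-integrable kernel. It implies $E_k\le(D_k/k!)^2$, which proves (a).

For (b), write $K=K(\varepsilon)$. Then
$$\prod_i\Big(1+\frac{\sigma_i^2}{4\varepsilon^2}\Big)=\sum_k\frac{E_k}{(2\varepsilon)^{2k}}\le\frac43\,4^K.$$
Since $x\le\log(1+x)$ on $[0,1]$, the values $\sigma_i\le2\varepsilon$ contribute at most $4\varepsilon(2K+1)$.

For an integer $s\ge0$, at most $K(2^s\varepsilon)\le2^{-s}K$ values lie in $(2^{s+1}\varepsilon,2^{s+2}\varepsilon]$. They contribute at most $4\varepsilon K$. Since $\sigma_1\le1$, only $O(\log(1/\varepsilon))$ such intervals are occupied. ∎

**Proof of Lemma 3.** Normalize $\|A\|_F=1$, and put $g_i=a_i/\|a_i\|$ and $\lambda=\varepsilon/8$. Let $R_f$ be the sum of $f(t_i)g_ig_i^\top-M_f$ over the draws so far. Each increment has mean zero and Frobenius norm at most 2.

The Hessian of $x\mapsto\cosh\|x\|$ is at most $(\cosh\|x\|)I$. By Taylor's theorem, each draw multiplies the expectation of $\sum_f\cosh(\lambda\|R_f\|_F)$ by at most $1+2\lambda^2e^{2\lambda}\le e^{4\lambda^2}$.

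With probability $0.95$, the final sum is at most $20|\mathcal F|e^{4\lambda^2n_0}$. In that case
$$\|R_f\|_F/n_0\le\frac{\ln(40|\mathcal F|)}{\lambda n_0}+4\lambda\le\varepsilon.$$
For the deterministic version, choose at each step the row that minimizes the sum. ∎

## B Proof of Lemma 6

We factor the queries by an optimal-design argument in the style of Kiefer and Wolfowitz. We then take a small sample, as in Maurey's method, and correct it by the energy-decrement argument of Frieze and Kannan.

Store $\|A\|_F^2$ to within $\varepsilon$ and normalize it to one. By Lemma 3, we may assume that
$$M_f=\frac1n\sum_{i=1}^nf(t_i)g_ig_i^\top,\qquad\|g_i\|=1,\qquad n=O(L/\varepsilon^2).$$
Store all $n$ keys, using $O(L^2/\varepsilon^2)$ bits.

**Step 1: a factorization known to the decoder.** Let $\phi_f=(f(t_i))_i/\sqrt n$. For a distribution $\nu$ on $\mathcal F$, put
$$S=\sum_f\nu_f\phi_f\phi_f^\top,\qquad\Lambda=(S+\varepsilon^2I)^{1/2}.$$
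Choose $\nu$ to maximize $\operatorname{tr}\Lambda$, breaking ties by a fixed rule. This choice depends only on the stored keys.

The derivative of $\operatorname{tr}\Lambda$ toward the point mass at $f$ is $\frac12\operatorname{tr}\Lambda^{-1}(\phi_f\phi_f^\top-S)$, and it is nonpositive. Write $\sigma_i^2$ for the eigenvalues of $S$. Lemma 2(b) gives
$$\phi_f^\top\Lambda^{-1}\phi_f\le\operatorname{tr}\Lambda^{-1}S\le\sum_i\min(\sigma_i,\sigma_i^2/\varepsilon)\le\gamma$$
for a fixed $\gamma=O(\varepsilon K(\varepsilon)\log(1/\varepsilon))$. By Lemma 1(c), we may take $\gamma\ge1$.

Let $\Pi$ project onto the eigenvectors with $\sigma_i>\varepsilon$. With $\mathbf e_i$ the standard basis vectors, define
$$u_f=\Lambda^{-1/2}\Pi\phi_f,\qquad v_i=\sqrt n\,\Lambda^{1/2}\Pi\mathbf e_i,\qquad h_f(i)=f(t_i)-\langle u_f,v_i\rangle.$$
Then
$$\|u_f\|^2\le\gamma,\qquad\frac1n\sum_i\|v_i\|^2=\operatorname{tr}\Lambda\Pi\le2\gamma,\qquad\frac1n\sum_ih_f(i)^2=\|(I-\Pi)\phi_f\|^2\le2\varepsilon\gamma.$$
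The last bound uses $\Lambda\preceq\sqrt2\,\varepsilon I$ on the kernel of $\Pi$.

**Step 2: a small sample.** Let $w_i$ be proportional to $1+\|v_i\|^2/(2\gamma)$, with average one. Then $w_i\ge1/2$ and $w_i\ge\|v_i\|^2/(4\gamma)$. Draw $\ell$ indices independently with probabilities $w_i/n$.

For a vector-valued function $\psi$ of the index, define the sampling error
$$\operatorname{err}(\psi)=\frac1n\sum_{i=1}^n\psi(i)-\frac1\ell\sum_{i\text{ drawn}}\frac{\psi(i)}{w_i}.$$
The error of the sample estimate of $M_f$ has two parts. One is $\operatorname{err}(h_f(i)g_ig_i^\top)$. The other is the contraction with $u_f$ of the tensor
$$T=\operatorname{err}(v_i\otimes g_ig_i^\top).$$

For the first part, we use matrix Bernstein [15]. An average of $\ell$ independent centered symmetric $r\times r$ matrices, with norms at most $b$ and second moments of norm at most $V$, exceeds $\varepsilon$ in norm with probability at most
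$$2r\exp\big(-\ell\varepsilon^2/(2V+2b\varepsilon/3)\big).$$
Here $|h_f(i)|/w_i\le2+3\gamma$, so we may take $b=10\gamma$ and $V=4\varepsilon\gamma$. Choose $\ell=\Theta(\gamma L/\varepsilon)$ with a large constant. Then, with probability at least $3/4$, the first part is at most $\varepsilon$ for all $f$.

For the second part, $\mathbb E\|T\|_F^2\le4\gamma/\ell\le4\varepsilon$. By Markov's inequality, some sample satisfies both the preceding event and $\|T\|_F^2\le16\varepsilon$. Fix that sample.

**Step 3: corrections.** Suppose that $|\langle T,u_f\otimes xx^\top\rangle|>\varepsilon$ for some $f$ and unit vector $x$. Let $s$ be the sign of this inner product. Record $(f,x,s)$ and replace $T$ by
$$T-s(\varepsilon/\gamma)\,u_f\otimes xx^\top.$$
This decreases $\|T\|_F^2$ by at least $2\varepsilon^2/\gamma-\varepsilon^2/\gamma$. The process therefore stops after at most $16\gamma/\varepsilon$ steps. The decoder returns
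$$\frac1\ell\sum_{i\text{ drawn}}\frac{f(t_i)}{w_i}g_ig_i^\top+\frac\varepsilon\gamma\sum_js_j\langle u_f,u_{f_j}\rangle x_jx_j^\top,$$
which has error at most $2\varepsilon$.

**Size.** This expression has $O(\gamma L/\varepsilon)=O(K(\varepsilon)L^2)$ terms. Their coefficients have total absolute value at most $2+16\gamma$. Rounding each unit vector to within $\varepsilon/(100\gamma)$ therefore adds error at most $\varepsilon$. Each term, including its index or query, takes $O(rL)$ bits. ∎

## C Proof of Theorem 2

We use $k!\ge(k/e)^k$ and the inequality $k\log(R/k)\le R$.

**Prefixes and kernels.** Fact 1 gives $\Delta_k\le1$ for prefixes. For a kernel, $\kappa(q_j,t_i)\langle g_i,x_j\rangle$ is an inner product of two tensor products of unit vectors. Hence Fact 1, with all indicators equal to one, again gives $\Delta_k\le1$. In both cases $K\le e/\varepsilon$. Lemma 1(c) gives the lower bound.

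**Boxes, upper bound.** First consider anchored boxes $\{t:t\le q\}$. In one coordinate, sort the $k$ keys and build a balanced binary tree on them. Then
$$\mathbf 1(t_i\le q_j)=\langle\alpha_i,\beta_j\rangle,$$
where $\alpha_i$ marks the path from leaf $i$ to the root and $\beta_j$ marks the maximal subtrees of the prefix. Both squared norms are at most $\log k+2$.

Tensor these vectors into $g_i$ and $x_j$ for $p-1$ coordinates. Apply Fact 1 to the remaining coordinate. This gives $\Delta_k^{1/k}\le(\log k+2)^{p-1}$.

A general box is a signed sum of at most $2^p$ anchored boxes. By multilinearity, this multiplies $\Delta_k^{1/k}$ by at most $2^p$. By (2), only $k=O(\varepsilon^{-2})$ matters in the definition of $K$. Thus $K=O(\varepsilon^{-1}\log^{p-1}(1/\varepsilon))$.

**Boxes, lower bound.** The $U\times U$ triangular all-ones matrix has singular values
$$\Big(2\sin\frac{(2j-1)\pi}{4U+2}\Big)^{-1}\ge\frac U{\pi j},\qquad j=1,\dots,U.$$
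Under uniform measures, anchored boxes therefore have a singular value at least $1/(\pi^pj_1\cdots j_p)$ for each tuple in $[U]^p$.

For small $\varepsilon$, there are $\Omega(\varepsilon^{-1}\log^{p-1}(1/\varepsilon))$ tuples with $j_1\cdots j_p\le1/(2\pi^p\varepsilon)$. Now apply Lemma 2(a). For $\varepsilon$ bounded below, use $K\ge1$.

**Halfspaces and balls, upper bound.** Let $B$ be a $k\times k$ query–key incidence matrix, and view each column as a subset of the queries. Any $n$ halfspaces or balls produce $O(n^p)$ membership patterns in $\mathbb R^p$. By Haussler's packing lemma [16], a set of columns with pairwise Hamming distances above $k2^{-s}$ then has size $O(2^{sp})$.

Choose a maximal such set for each $s=0,1,\dots,\lfloor\log k\rfloor+1$. Link each member to a nearest member of the preceding set. Telescoping along these links writes $B=\sum_sB_s$. The matrix $B_s$ has $n_s=O(\min(k,2^{sp}))$ distinct columns, each of squared norm at most $2k2^{-s}$.

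So $B_s$ is the product of its matrix of distinct columns and a selection matrix. These factors have squared Frobenius norms at most $2kn_s2^{-s}$ and $k$.

Let $G=[\langle g_i,x_j\rangle]$, and write $\circ$ for the entrywise product. Tensoring with the unit vectors gives a factorization of $B_s\circ G$ with the same Frobenius norms. Its nuclear norm is therefore at most $k\sqrt{2n_s2^{-s}}$. By the arithmetic–geometric mean inequality,
$$|\det(B\circ G)|^{1/k}\le\frac{\|B\circ G\|_*}k\le\sum_s\sqrt{2n_s2^{-s}}=O\big(k^{1/2-1/(2p)}\big).$$
The sum is geometric on both sides of $2^s=k^{1/p}$.

Put $\beta=(p+1)/(2p)$. We have shown that $(\Delta_k/k!)^{1/k}=O(k^{-\beta})$, and hence $K=O(\varepsilon^{-1/\beta})$.

**Halfspaces and balls, lower bound.** Consider the kernel $\operatorname{sign}\langle x,y\rangle$ on the sphere $S^p$ with uniform measure. On spherical harmonics of odd degree $n$, its eigenvalue has modulus [17]
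$$c_p\,\frac{\Gamma(n/2)}{\Gamma((n+p+1)/2)}=\Theta(n^{-(p+1)/2}).$$
The multiplicity is $\Theta(n^{p-1})$. Hence $\sigma_k\ge ck^{-\beta}$ for some $c>0$. By (3), there are generic points $x_i,y_j$ with
$$\big|\det[\operatorname{sign}\langle x_i,y_j\rangle]\big|\ge k!\,(ck^{-\beta})^k.$$

Replacing $x_i$ by $-x_i$ preserves this modulus, so assume that all $x_i$ lie in the upper hemisphere. Project them centrally to $\mathbb R^p$. Each query then becomes a difference of two halfspace indicators. By multilinearity, $D_k\ge k!(ck^{-\beta}/2)^k$ on these $k$ keys.

Taking $k=\lfloor(c/(4\varepsilon))^{1/\beta}\rfloor$ gives $K\ge k$. On a finite set, every halfspace query is also a ball query. ∎

## D Proof of Theorem 3

**Upper bound.** Each site works independently. Let $w$ be the total squared norm of its rows. It reports at its first row, and whenever $w$ exceeds $1+\varepsilon$ times its value at the last report.

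Reports with $w\in(2^{h-1},2^h]$ form epoch $h$. There are $O(\log W)$ epochs, with $O(1/\varepsilon)$ reports each. Epoch changes are announced in unary.

At the start of an epoch, the site resets $Z$. At each report, it scales all its rows by $2^{-h/2}$ and continues Algorithm 1 from the current $Z$. It then sends the new snapshots and a fresh core.

Consider the site's matrix at the last report of the epoch. Every answer used during the epoch is an answer to an $\mathcal F^\uparrow$ query on this one matrix. By the proof of Lemma 5, the epoch has at most $K^\uparrow$ snapshots, costing $O(dK^\uparrow)$ bits. By Lemma 6, its cores cost $O(K^\uparrow KL^3/\varepsilon)=O(dK^\uparrow)$ bits.

The site's last report has error $O(\varepsilon w)$, and its unreported rows have total squared norm at most $\varepsilon w$. Summing over sites proves the bound for Problem 3.

For Problem 2, store the reports with their times. There are at most $W$ rows, so the times take $O(\varepsilon^{-1}\log^2W)$ bits. This is within the bound when $d\ge\log W$.

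**Lower bound.** Let $k$ attain $K^\uparrow(4e\varepsilon)$. As in Theorem 1, $k\le K^\uparrow(\varepsilon)=O(\varepsilon^{-2})$, so $k\le d/2$. Let $N$ attain $\Delta_k$ for $\mathcal F^\uparrow$. Denote its keys by $(t_i,\tau_i)$, sorted by $\tau_i$, and its queries by $(f_j,\tau_j')$. Let $g_i,x_j\in\mathbb R^k$ be its unit vectors.

The stream has $H=\lfloor\log(W/(4mk))\rfloor=\Omega(\log W)$ phases of $k$ steps each. In step $i$ of phase $h=1,\dots,H$, each site $s$ receives the row
$$2^{h/2}(g_i,y_{s,h,i})$$
with key $t_i$. Here $y_{s,h,i}$ lies in the unit ball of $\mathbb R^{d-k}$. The total squared norm through phase $h$ is at most $4mk2^h$.

The input $y_s$ of site $s$ lies in a product of $kH$ unit balls, of total dimension $D=(d-k)kH$. Normalize volume so that this product has volume one.

In phase $h$, ask query $f_j$ after the last step with $\tau_i\le\tau_j'$. Multiply the true answer by $2^{-h}(x_j,0)$ and keep the last $d-k$ coordinates. The result is
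$$\sum_iN_{ji}\sum_sy_{s,h,i}+\Big(\text{a fixed linear function of the sums }\sum_sy_{s,h',i}\text{ with }h'<h\Big).$$
Together, these $kH$ vectors equal $T(y_1+\cdots+y_m)$ for a block-triangular linear map $T$ with $|\det T|^{1/D}=\Delta_k^{1/k}$. The coordinator's answers determine each vector to within $4\varepsilon mk$.

Add one bit per arrival, saying whether the site starts an exchange. This gives an ordinary deterministic protocol with $mkH$ extra bits. The inputs that produce a given transcript form a product $Y_1\times\cdots\times Y_m$, and the transcript fixes all answers.

Thus $T(Y_1+\cdots+Y_m)$ lies in a product of closed balls of radius $4\varepsilon mk$. This remains true if each $Y_s$ is replaced by its closure. The arithmetic–geometric mean and Brunn–Minkowski inequalities give
$$m\Big(\prod_s\operatorname{vol}Y_s\Big)^{1/(mD)}\le\operatorname{vol}(Y_1+\cdots+Y_m)^{1/D}\le\frac{4\varepsilon mk}{\Delta_k^{1/k}}.$$
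Each transcript therefore covers at most a $2^{-m(d-k)HK^\uparrow(4e\varepsilon)}$ fraction of the inputs. By Lemma 1(b), the communication is at least
$$m(d-k)H\,K^\uparrow(4e\varepsilon)-mkH-1=\Omega(mdK^\uparrow(\varepsilon)\log W).$$

For Problem 2, take $m=1$ and use the final sketch in place of the transcript. ∎

## E Proof of Theorem 4

**One pass.** We use merge-and-reduce [18]. A *block* stores an orthonormal basis of at most $k$ vectors in $\mathbb R^d$. It also stores $O(\eta^{-2}L)$ keyed rows by their coordinates in that basis.

The sketch holds fewer than $k$ buffered rows and at most one block of each height. Every $k$ buffered rows become a block of height zero. Two blocks of equal height are reduced to one block of the next height:

1. Express their rows in a common orthonormal basis, and normalize the total squared norm to one.
2. Run Algorithm 1 with parameter $\eta$, without rounding, and project the rows onto $Z$.
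3. Apply the deterministic version of Lemma 3 with parameter $\eta$, and restore the scale.

To merge two sketches, pool their buffers and blocks and apply the same rules. A query is evaluated on all stored rows.

By Lemma 5, a reduced block has dimension at most $k$. A reduction does not increase the total squared norm, and it adds error at most $11\eta$ times that norm. Reductions at the same height involve disjoint input rows, and at most $h$ heights have reductions. The total error is therefore at most $\varepsilon\|A\|_F^2$.

There are $O(h)$ blocks, which gives the space bound. There is at most one reduction per $k$ input rows. Each costs $O(dk^2)$ time for the changes of basis and $\operatorname{poly}(|\mathcal F|,1/\eta)$ time for the rest. Lemma 1(b) bounds $k$.

**Two passes.** In the first pass, draw the sample of Lemma 3 using $n_0$ independent weighted reservoirs. For each sampled row $a$, keep only its index, key, norm and image $\Phi a$.

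Here $\Phi$ is an independent CountSketch with $O(n_0^2)$ rows, specified by $O(1)$ words. With probability $0.95$, it preserves all squared norms on the span $V$ of the sample to within factors $1/2$ and $3/2$ [19]. Its inverse $\Psi:\Phi V\to V$ then satisfies $\|\Psi\|^2\le2$.

Rescale the sample as in Lemma 3. Let $M_f'$ be its answers, and let $\tilde M_f=\Phi M_f'\Phi^\top$ be the answers for the stored images. Run Algorithm 1 on the normalized images without rounding. It gives an orthonormal basis $Q$ of at most $K(\varepsilon)$ vectors in $\Phi V$. By Lemma 5,
$$\big\|M_f'-(\Psi Q)(Q^\top\tilde M_fQ)(\Psi Q)^\top\big\|\le2\cdot10\varepsilon\cdot\tfrac32\|A\|_F^2.$$

The middle factor can be computed from the stored images and keys. Each column of $Q$ is a known linear combination of the images. The corresponding column of $\Psi Q$ is the same combination of the sampled rows. The second pass accumulates these columns in $O(dK(\varepsilon))$ words.

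All other storage is $\operatorname{poly}(L/\varepsilon)$ words. Rescaling $\varepsilon$ by a constant completes the proof. ∎
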